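\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\nb}{\bar n}
\newcommand{\cN}{\mathcal N}
\newcommand{\col}{\operatorname{col}}
\allowdisplaybreaks

\title{\LARGE\bf Tight Transmission Bounds for Data-driven Self-triggered Control of Disturbance-free Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-triggered control is meant to save transmissions, which raises the question of how many are needed when the plant is known only through data. We study unknown controllable and observable linear systems of known order, with input constraints, small measurement noise bounded by $\nb$, and no process disturbance. For a large design parameter $\sigma$ with $\sigma\nb$ small, we construct self-triggered controllers that steer feasible initial conditions exponentially into a ball of radius $O(\sigma\nb)$. With exact offline data, the number of packets sent up to time $T$ is, to leading order, $T\ln\rho/\ln\sigma$ if the spectral radius $\rho$ exceeds one. It is $\binom m2\ln T/\ln\sigma$ if $\rho=1$ and the largest Jordan block on the unit circle has size $m\ge2$, and it is one otherwise. No deterministic self-triggered controller improves these leading terms, even with the model at hand. With noisy offline data and bounded initial conditions, the same counts are attained for $\rho\ne1$. For $\rho=1$, a probing scheme attains the order $\ln T/\ln\sigma$ while stabilizing every plant consistent with the data. If the offline noise is at most half its bound, this order is optimal, and controllers that stay idle at rest need linearly many packets.
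\end{abstract}

\section{Introduction}
One sufficiently rich experiment describes all trajectories of a linear system \cite{willems}. This fact underlies data-driven model predictive control (MPC), for which robust stability under noisy data is now established in several forms \cite{berberich,inherent,yang,wangangeli}. These schemes use a measurement from every time step.

When measurements are costly, one lets the controller decide at each transmission when the next one will take place. Liu, Sun, Wang, Bullo, and Chen \cite{liu} combined this self-triggered approach with data-driven MPC. Their Theorem~1 asserts practical exponential stability for exact offline data and noisy online outputs. Data-driven triggering has also been developed for noisy input-state data \cite{xwang,depersis} and for multi-agent systems \cite{li}; see the survey \cite{survey}. For known models, \cite{gleizer1} treats noisy output feedback, and \cite{gleizer2} nearly maximizes the average inter-sample time relative to a reference triggering rule.

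The saving obtained in \cite{liu} is limited. The inter-triggering time is below the prediction horizon $L$, so at least $T/(L-1)$ packets are sent up to time $T$, whatever the plant. Raising $L$ requires a richer experiment. More generally, we know of no data-driven self-triggered scheme with a proven sublinear packet count under measurement noise, nor of a matching lower bound over all self-triggered controllers. Data-rate theorems \cite{nair,tallapragada} count bits chosen by an encoder, and their asymptotic rate is zero for plants without exponentially unstable modes.

This paper strengthens the theorem of \cite{liu} in the same network model, which has small bounded measurement noise and no process disturbance. The plant is minimal and of known order, and the input set is a compact convex neighborhood of the origin. We make three contributions.
\begin{itemize}
\item[\textbf{c1)}] For exact data and a feasible initial condition, we prove practical exponential stability at all times, with residual $O(\sigma\nb)$ and a bound on the number of packets (Theorem~\ref{th:exact}). Neither the triggering times nor the order of excitation depend on $L$.
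\item[\textbf{c2)}] We allow noisy offline data, for initial conditions in a given bounded set (Theorem~\ref{th:noisy}). If the plant has spectral radius one, the packet count is logarithmic in $T$, although the data need not rule out unstable plants.
\item[\textbf{c3)}] We prove matching lower bounds for all deterministic self-triggered controllers (Theorem~\ref{th:lower}). The bound specific to noisy data assumes that the offline noise is at most $\nb/2$.
\end{itemize}
Table~\ref{tab} collects the results. The leading constant remains undetermined only for noisy data with $\rho=1$.

\begin{table}[t]
\caption{Packets needed up to time $T$ for a residual of order $\sigma\nb$. Leading terms as $T\to\infty$ and then $\sigma\to\infty$, under the hypotheses of Theorems~\ref{th:exact}--\ref{th:lower}.}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Plant & Exact data & Noisy data\\
\midrule
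$\rho<1$ & $1$ & $1$\\
$\rho=1$, $m=1$ & $1$ & $\asymp\ln T/\ln\sigma$\\
$\rho=1$, $m\ge2$ & $\binom m2\ln T/\ln\sigma$ & $\asymp\ln T/\ln\sigma$\\
$\rho>1$ & $T\ln\rho/\ln\sigma$ & $T\ln\rho/\ln\sigma$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$. The right pseudo-inverse of $M$ is $M^\ddag$. Vertical stacking is written $\col(\cdot)$, and $x_{[a,b]}=\col(x_a,\dots,x_b)$. We write $f\asymp g$ if each side is at most a constant times the other.

\section{Preliminaries and Problem Formulation}
\subsection{Networked control systems}
The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$, and unknown matrices. We require $u_t\in\mathbb U$ for $t\ge0$.

\begin{assumption}[Plant]\label{as:plant}
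System \eqref{eq:sys} is controllable and observable. Its order $n_x$ and observability index $\eta$ are known. The set $\mathbb U$ is compact and convex, with $0$ in its interior.
\end{assumption}

Thus $\Theta=\col(C,CA,\dots,CA^{\eta-1})$ is injective. The plant runs from time $-\eta$, and $x_t$ is a linear function of the window
\[
\xi_t=\col(u_{[t-\eta,t-1]},y_{[t-\eta,t-1]}).
\]
We use the network model of \cite{liu}. At triggering times $0=t_0<t_1<\cdots$, the sensor sends a packet with its last $\eta$ outputs. They arrive as $y_t+n_t$, where $\|n_t\|\le\nb$ and $\nb>0$ is known. The controller knows the past inputs, so it obtains $\tilde\xi_{t_\ell}$ with $\|\tilde\xi_{t_\ell}-\xi_{t_\ell}\|\le\sqrt\eta\,\nb$. The actuation channel is ideal.

A \emph{self-triggered controller} is any deterministic rule that, at time $t_\ell$, selects $t_{\ell+1}\in\{t_\ell+1,t_\ell+2,\dots\}\cup\{\infty\}$ and the inputs on $[t_\ell,t_{\ell+1})$ from the information received so far. Its cost is
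\[
\cN(T)=\#\{\ell\ge0:t_\ell\le T\}.
\]

Let $\rho$ be the spectral radius of $A$. Let $m$ be the size of its largest Jordan block with an eigenvalue of modulus one, with $m=0$ if there is none. For $\sigma>1$ and $T\ge1$, define
\[
\Gamma_\sigma(T)=\begin{cases}T/\tau_\sigma,&\rho>1,\\[2pt]
\binom m2\ln T/\ln\sigma,&\rho\le1,\end{cases}
\]
where $\tau_\sigma=\min\{\tau\ge1:\|A^\tau\|>\sigma\}$. If $\rho>1$, the Jordan form gives $\|A^\tau\|\asymp(1+\tau)^k\rho^\tau$ for some $k\ge0$, so $\tau_\sigma\sim\ln\sigma/\ln\rho$ as $\sigma\to\infty$.

\subsection{Fundamental Lemma}
An input is persistently exciting of order $k$ if its block Hankel matrix with $k$ block rows has full row rank.

\begin{lemma}[Fundamental Lemma \cite{willems}]\label{lem:fl}
If a trajectory of the controllable system \eqref{eq:sys} has an input that is persistently exciting of order $k+n_x$, then its input-output segments of length $k$ span all input-output trajectories of length $k$.
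\end{lemma}

\begin{assumption}[Pre-collected data]\label{as:data}
Data $\{u^p_t,y^p_t\}_{t=0}^{N-1}$ are given, with $u^p$ persistently exciting of order $n_x+\eta+1$. There is a response of \eqref{eq:sys} to $u^p$ whose output is within $\nb_p$ of $y^p$ at every sample. Either $\nb_p=0$ (exact data) or $\nb_p=\nb$ (noisy data).
\end{assumption}

A plant is \emph{consistent} if it has order $n_x$, is observable with index at most $\eta$, and has such a response. The plant that generated the data is the \emph{true} plant, and $\rho$, $m$, $\Gamma$ refer to it.

The letter $c\ge1$ denotes a constant that may change from line to line. Constants, and the thresholds meant by ``small'' and ``large'' $\nb$, $\sigma$, or $\sigma\nb$, may depend on the true plant, the noise-free offline trajectory, $\mathbb U$, and the parameters $L,Q,R,r,r_0$ introduced below. They never depend on $\sigma$, $\nb$, time, or the noise realization.

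Form the windows $\xi^p_t$ of the data, and put
\begin{gather*}
\Xi_-=[\xi^p_\eta\ \cdots\ \xi^p_{N-1}],\qquad
\Xi_+=[\xi^p_{\eta+1}\ \cdots\ \xi^p_N],\\
U=[u^p_\eta\ \cdots\ u^p_{N-1}],\qquad d=\eta n_u+n_x .
\end{gather*}
Let $S$ consist of $d$ leading left singular vectors of $\Xi_-$. As in subspace identification \cite{overschee}, define the predictor
\begin{equation}\label{eq:pred}
[\hat F\ \ \hat G]=S^\top\Xi_+\,\col(S^\top\Xi_-,U)^\ddag .
\end{equation}

\begin{lemma}\label{lem:rep}
Let Assumptions~\ref{as:plant} and~\ref{as:data} hold with $\nb_p$ small. For each consistent plant there are an orthonormal basis $S_\circ$ of its space of windows and matrices $F,G$ such that $z_t=S_\circ^\top\xi_t$ satisfies $\|z_t\|=\|\xi_t\|$ and $z_{t+1}=Fz_t+Gu_t$, and
\begin{equation}\label{eq:close}
\|S-S_\circ\|+\|\hat F-F\|+\|\hat G-G\|\le c\,\nb_p .
\end{equation}
For the true plant, $(F,G)$ is controllable and unique up to an orthogonal change of coordinates, and $F$ has the same Jordan blocks as $A$ at nonzero eigenvalues.
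\end{lemma}
\begin{proof}
The windows of a consistent plant form a space $\mathcal B$ of dimension $d$, and $\xi_{t+1}$ is linear in $(\xi_t,u_t)$. Any orthonormal basis of $\mathcal B$ therefore defines $(F,G)$. Let $\Xi'_\pm$ be the noise-free data matrices of this plant, so that $\|\Xi_\pm-\Xi'_\pm\|\le c\nb_p$.

For the true plant, $\col(\Xi'_-,U)$ has range $\mathcal B\times\mathbb R^{n_u}$ by Lemma~\ref{lem:fl}. Hence the $d$th singular value of $\Xi_-$ is at least $1/c$, and $S=\Xi_-X$ with $\|X\|\le c$. For any consistent plant, the orthogonal projector $\Pi$ onto $\mathcal B$ then satisfies $\|(I-\Pi)S\|\le c\nb_p$. Take $S_\circ=\Pi S(S^\top\Pi S)^{-1/2}$, which is within $c\nb_p$ of $S$.

We have $S_\circ^\top\Xi'_+=[F\ G]\col(S_\circ^\top\Xi'_-,U)$. The last factor is within $c\nb_p$ of $\col(S^\top\Xi_-,U)$. For the true plant it has a bounded right pseudo-inverse, and so do all matrices this close to it. Local Lipschitz continuity of the pseudo-inverse at full rank gives \eqref{eq:close}.

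The true plant reaches any window from rest: steer $x$ to the initial state of that window and then apply its inputs. Finally, $Ex=S_\circ^\top\col(0,\Theta x)$ is injective, satisfies $FE=EA$, and its range contains that of $F^\eta$. This proves the claim on Jordan blocks.
\end{proof}

A packet at time $t$ thus yields $\tilde z_t=S^\top\tilde\xi_t$ with
\begin{equation}\label{eq:meas}
\|\tilde z_t-z_t\|\le\sqrt\eta\,\nb+c\,\nb_p\|z_t\|.
\end{equation}
For the true plant, the common Jordan structure also gives
\begin{equation}\label{eq:growth}
\textstyle\sum_{i=0}^\tau\|F^i\|\le c\|A^\tau\|\qquad\text{if }\rho>1.
\end{equation}

\section{Data-driven Self-triggering MPC}
We separate the computation of inputs from the scheduling of packets. The MPC acts on an estimate $\hat z_t$, and the triggering mechanism only has to keep that estimate accurate.

\subsection{Data-driven MPC scheme}
Fix $Q,R\succ0$ and $L\ge1$. Let $P$ and $K$ be the Riccati matrix and the linear quadratic gain of $(\hat F,\hat G)$ with weights $S^\top QS$ and $R$. They satisfy
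\begin{equation}\label{eq:ric}
\|(\hat F+\hat GK)z\|_P^2=\|z\|_P^2-\|Sz\|_Q^2-\|Kz\|_R^2 .
\end{equation}
For small $\nb_p$, they exist and $I/c\preceq P\preceq cI$, by Lemma~\ref{lem:rep} and continuity of the Riccati solution. Let $r>0$ be such that $\|z\|_P\le r$ implies $Kz\in\mathbb U$. Consider the convex problem
\begin{align}
J(z)=\min_{\bar u,\bar z}\ &\sum_{i=0}^{L-1}\big(\|S\bar z_i\|_Q^2+\|\bar u_i\|_R^2\big)+\|\bar z_L\|_P^2\label{eq:mpc}\\
\text{s.t. }\ &\bar z_0=z,\quad\bar z_{i+1}=\hat F\bar z_i+\hat G\bar u_i,\nonumber\\
&\bar u_i\in\mathbb U,\quad\|\bar z_L\|_P\le r.\nonumber
\end{align}
The next lemma is the usual inherent robustness of MPC \cite{yu,inherent}, in the form we need.

\begin{lemma}\label{lem:mpc}
Under the hypotheses of Lemma~\ref{lem:rep}, there are constants $\bar w_0>0$ and $\lambda\in(0,1)$ with the following property. Let \eqref{eq:mpc} be feasible at $\hat z_0$, let $u_t$ be its first optimal input at $\hat z_t$, and suppose that
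\[
\|\hat z_{t+1}-\hat F\hat z_t-\hat Gu_t\|\le\bar w\le\bar w_0\qquad(t<T).
\]
Then \eqref{eq:mpc} is feasible at $\hat z_t$ and $\|\hat z_t\|\le c\lambda^t\|\hat z_0\|+c\bar w$ for all $t\le T$.
\end{lemma}
\begin{proof}
The first stage cost gives $J(z)\ge\|z\|^2/c$. If $\|z\|_P\le r$, the feedback $K$ gives $J(z)\le\|z\|_P^2$. At other feasible points, compactness of $\mathbb U$ gives $J(z)\le c(1+\|z\|^2)\le c\|z\|^2$.

Shift an optimal input sequence at $z$ and append $K\bar z_L$. Apply it from $\bar z_1$. By \eqref{eq:ric}, for a constant $\lambda<1$, the cost is at most $J(z)-\|Sz\|_Q^2\le\lambda^2J(z)$, and the terminal state has $P$-norm at most $\lambda r$. Starting instead from $\bar z_1+w$ changes the $i$th state by $\hat F^iw$, so the sequence remains feasible if $\|w\|\le\bar w_0$. The square root of the cost is a norm of the trajectory. Hence
\[
\sqrt{J(\bar z_1+w)}\le\lambda\sqrt{J(z)}+c\|w\|,
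\]
and iteration proves the claim.
\end{proof}

\subsection{Self-triggering mechanism}
In this subsection the data are exact, so $(\hat F,\hat G)=(F,G)$. Start from $\hat z_0=\tilde z_0$ and $\Omega_0=I$, and predict
\begin{equation}\label{eq:prop}
\hat z_t^-=F\hat z_{t-1}+Gu_{t-1},\qquad\Omega_t^-=F\Omega_{t-1}F^\top.
\end{equation}
Without a packet, keep $\hat z_t=\hat z_t^-$ and $\Omega_t=\Omega_t^-$. With a packet, set
\begin{equation}\label{eq:upd}
\Omega_t=2\Omega_t^-(I+2\Omega_t^-)^{-1},\quad
\hat z_t=\hat z_t^-+\Omega_t(\tilde z_t-\hat z_t^-).
\end{equation}
The triggering law, with $\min\emptyset=\infty$, is
\begin{equation}\label{eq:trig}
t_{\ell+1}=t_\ell+\min\{\tau\ge1:\|F^\tau\Omega_{t_\ell}(F^\tau)^\top\|>\sigma^2\}.
\end{equation}
This is recursive least squares with a variance-based trigger \cite{trimpe}. Halving the weight of old data at each packet prevents bounded errors from accumulating.

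\begin{lemma}\label{lem:err}
For exact data and $\sigma\ge1$, we have $\|z_t-\hat z_t\|\le\sqrt{2\eta}\,\sigma\nb$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Put $e_t=z_t-\hat z_t$. We show that $(a^\top e_t)^2\le2\eta\nb^2a^\top\Omega_ta$ for all $a$. This holds at $t=0$ and is preserved by \eqref{eq:prop}. At a packet, $e=(I-\Omega)e^--\Omega(\tilde z-z)$ and $2(I-\Omega)\Omega^-=\Omega$. Therefore
\begin{align*}
(a^\top e)^2&\le2\eta\nb^2a^\top\big[2(I-\Omega)\Omega^-(I-\Omega)+\Omega^2\big]a\\
&=2\eta\nb^2a^\top\Omega a .
\end{align*}
Finally, $\Omega_t\preceq I$ at triggering times, and $\|\Omega_t\|\le\sigma^2$ at all other times.
\end{proof}

\begin{lemma}\label{lem:count}
For exact data and large $\sigma$, the law \eqref{eq:trig} gives $\cN(T)\le1+\Gamma_{\sigma/c}(T)$ for all $T\ge1$.
\end{lemma}
\begin{proof}
If $\rho>1$, then $\Omega_{t_\ell}\preceq I$ implies $\|F^{t_{\ell+1}-t_\ell}\|>\sigma$. By \eqref{eq:growth}, $t_{\ell+1}-t_\ell\ge\tau_{\sigma/c}$, as required. Now let $\rho\le1$.

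\emph{Part a: Reduction to one Jordan block.} Define
\[
W_\ell=\textstyle\sum_{j=0}^\ell2^{j-\ell}(F^{t_j})^\top F^{t_j}\succ0.
\]
The matrix inversion lemma and induction give $\Omega_t=F^tW_\ell^{-1}(F^t)^\top$ on $[t_\ell,t_{\ell+1})$. Suppose $t=t_{\ell+1}$ is finite. Then some $e$ satisfies $\|F^te\|^2>\sigma^2e^\top W_\ell e$. In a complex Jordan basis, $\|F^ke\|^2\asymp\sum_b\|F_b^ke_b\|^2$ uniformly in $k$, where $b$ runs over the blocks. Hence one block satisfies
\begin{equation}\label{eq:block}
\|F_b^te_b\|^2>(\sigma/c)^2\textstyle\sum_{j=0}^\ell2^{j-\ell}\|F_b^{t_j}e_b\|^2 .
\end{equation}
A block with bounded powers has $\|F_b^te_b\|\le c\|F_b^{t_\ell}e_b\|$, which contradicts \eqref{eq:block} for large $\sigma$. In particular, $t_1=\infty$ if $m\le1$.

Let $m\ge2$, and let $\Lambda_k$ be the $k\times k$ upper shift matrix. Choose the basis so that every block on the unit circle equals $\mu\exp(\Lambda_k)$ with $|\mu|=1$ and $k\le m$. After padding $e_b$ with zeros, \eqref{eq:block} holds with the powers of $F_b$ replaced by those of $Y=\exp(\Lambda_m)$. Thus
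\[
\|Y^{t_{\ell+1}}V_\ell^{-1/2}\|>\sigma/c,\quad
V_\ell=\textstyle\sum_{j=0}^\ell2^{j-\ell}(Y^{t_j})^\top Y^{t_j}.
\]
The same matrix $Y$ serves for every $\ell$, whichever block caused the trigger.

\emph{Part b: Counting.} With $X=Y^{t_{\ell+1}}V_\ell^{-1/2}$,
\[
\frac{\det V_{\ell+1}}{\det V_\ell}=2^{-m}\det(I+2X^\top X)\ge(\sigma/c)^2 .
\]
Since $V_0=I$, we get $\det V_\ell\ge(\sigma/c)^{2\ell}$. For $\ell\ge1$ and $j\le\ell$, the $k$th column of $Y^{t_j}$ has norm at most $c\,t_\ell^{k-1}$. Hadamard's inequality gives
\[
\det V_\ell\le\textstyle\prod_{k=1}^m(V_\ell)_{kk}\le c\,t_\ell^{m(m-1)}.
\]
After enlarging $c$, it follows that $\ell\ln(\sigma/c)\le\binom m2\ln t_\ell$ for $\ell\ge1$.
\end{proof}

\begin{algorithm}[t]
\caption{Self-triggered MPC from exact data.}\label{alg:exact}
\begin{algorithmic}[1]
\STATE Compute \eqref{eq:pred}, $P$, and $K$. Set $\hat z_0=\tilde z_0$ and $\Omega_0=I$.
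\STATE At each $t\ge1$, apply \eqref{eq:prop}, followed by \eqref{eq:upd} if a packet arrives.
\STATE At each $t_\ell$, schedule $t_{\ell+1}$ by \eqref{eq:trig}.
\STATE At each $t\ge0$, apply the first optimal input of \eqref{eq:mpc} at $\hat z_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:exact}
Let Assumptions~\ref{as:plant} and~\ref{as:data} hold with exact data. There are constants $\sigma_0,\varepsilon_0,c>0$ and $\lambda\in(0,1)$ such that the following holds whenever $\sigma\ge\sigma_0$ and $\sigma\nb\le\varepsilon_0$. If \eqref{eq:mpc} is feasible at $\tilde z_0$, then Algorithm~\ref{alg:exact} remains feasible, keeps $u_t\in\mathbb U$, and achieves
\begin{align}
\|\xi_t\|&\le c\lambda^t\|\xi_0\|+c\,\sigma\nb&&(t\ge0),\label{eq:pes}\\
\cN(T)&\le1+\Gamma_{\sigma/c}(T)&&(T\ge1).\label{eq:cnt}
\end{align}
\end{theorem}
\begin{proof}
We have $\hat z_{t+1}-F\hat z_t-Gu_t=Fe_t-e_{t+1}$. By Lemma~\ref{lem:err}, its norm is at most $c\sigma\nb$, which is below $\bar w_0$ for small $\varepsilon_0$. Lemma~\ref{lem:mpc} gives feasibility. Together with $\|\xi_t\|\le\|\hat z_t\|+\|e_t\|$ and $\|\hat z_0\|\le\|\xi_0\|+\sqrt\eta\,\nb$, it also gives \eqref{eq:pes}. The count is Lemma~\ref{lem:count}.
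\end{proof}

\begin{remark}
For fixed $\sigma$, the residual in \eqref{eq:pes} is linear in $\nb$. The order of excitation is $n_x+\eta+1$, against $n_x+\eta+L$ in \cite{liu}. Algorithm~\ref{alg:exact} solves an MPC problem at every step, whereas \cite{liu} solves one per packet. This costs computation but no communication.
\end{remark}

\section{Data-driven Self-triggered Control from Noisy Data}
Now let $\nb_p=\nb$. The difficult case is $\rho=1$, where a model error of order $\nb$ may hide a slowly growing mode. We refine the model online on geometrically increasing time scales, with a bounded number of packets per scale.

\subsection{Finite-horizon norms}
For $\Psi\in\mathbb R^{d\times d}$ and a vector or matrix $X$ with $d$ rows, define
\[
\|X\|_{\Psi,\tau,1}=\sum_{k=0}^{\tau-1}\|\Psi^kX\|,\quad
\|X\|_{\Psi,\tau,\infty}=\max_{0\le k<\tau}\|\Psi^kX\|.
\]

\begin{lemma}\label{lem:cmp}
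If $\|\Psi'-\Psi\|_{\Psi,\tau,1}\le\frac12$, then $\|X\|_{\Psi',\tau,p}\le2\|X\|_{\Psi,\tau,p}$ for all $X$ and $p\in\{1,\infty\}$.
\end{lemma}
\begin{proof}
Apply Young's convolution inequality to
\[
\Psi'^kX=\Psi^kX+\textstyle\sum_{i<k}\Psi^{k-1-i}(\Psi'-\Psi)\Psi'^iX .
\]
It gives $\|X\|_{\Psi',\tau,p}\le\|X\|_{\Psi,\tau,p}+\frac12\|X\|_{\Psi',\tau,p}$.
\end{proof}

Set $q=\lfloor\sigma^{1/(8d)}\rfloor$ and $\kappa=q^d$. Then $\sigma\ge\kappa^8$, and $q$ exceeds any given constant when $\sigma$ is large.

\begin{definition}[Regular pair]
The pair $(\Psi,\tau)$ is regular if $\|X\|_{\Psi,4q\tau,p}\le\kappa\|X\|_{\Psi,\tau,p}$ for all $X\in\mathbb R^{d\times d}$ and $p\in\{1,\infty\}$.
\end{definition}

The inequality then holds for vectors as well. It involves only the controller's model $\Psi$.

Every compact set spanning $\mathbb R^n$ contains $n$ points of which all its points are linear combinations with coefficients in $[-1,1]$. To see this, maximize the absolute determinant and use Cramer's rule. Such points form a barycentric spanner \cite{awerbuch}. Applied to the functionals $x\mapsto a^\top\Psi^kx$, with $\|a\|\le1$ and $0\le k<\tau$, this fact gives times $k_1,\dots,k_d<\tau$ such that
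\begin{equation}\label{eq:span1}
\|x\|_{\Psi,\tau,\infty}\le d\max_i\|\Psi^{k_i}x\|\qquad(x\in\mathbb R^d).
\end{equation}

For a sequence $\omega=(\omega_1,\dots,\omega_{q\tau})$ in the unit ball of $\mathbb R^d$, put $\mathcal L_\omega X=\sum_{i=1}^{q\tau}\Psi^{q\tau-i}X\omega_i$. The norm of a matrix is at most the sum of the norms of its rows. Aligning each $\omega_i$ with a fixed row of $\Psi^{q\tau-i}X$ therefore shows $\|X\|_{\Psi,q\tau,1}\le d\max_\omega\|\mathcal L_\omega X\|$. A spanner of the functionals $X\mapsto a^\top\mathcal L_\omega X$ now gives sequences $\omega^1,\dots,\omega^{d^2}$ with
\begin{equation}\label{eq:span2}
\|X\|_{\Psi,q\tau,1}\le d^3\max_j\|\mathcal L_{\omega^j}X\|\qquad(X\in\mathbb R^{d\times d}).
\end{equation}

\subsection{Probing scheme}
Fix any consistent plant and group time into blocks of $d$ steps. Let $\mathcal C=[F^{d-1}G\ \cdots\ G]$, and define $\hat{\mathcal C}$ likewise. In block $k$, apply the stacked input $\hat{\mathcal C}^\ddag v_k$ with $v_k\in\mathbb R^d$. By Lemma~\ref{lem:rep}, $\|\hat{\mathcal C}^\ddag\|\le c$, and $M=\mathcal C\hat{\mathcal C}^\ddag$ satisfies $\|M-I\|\le c\nb$. At block boundaries, $s=M^{-1}z$ obeys
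\begin{equation}\label{eq:lift}
s_{k+1}=\Phi s_k+v_k,\qquad\|\Phi-\hat F^d\|\le c\nb,
\end{equation}
where $\Phi=M^{-1}F^dM$. By \eqref{eq:meas}, a packet at a boundary gives a value $\tilde s_k$, namely $\tilde z$, with $\|\tilde s_k-s_k\|\le c\nb$ whenever $\|s_k\|\le1$.

For a pair $(\Psi,\tau)$ we define three operations. The block index restarts at $0$ in each reset and each probe.

A \emph{reset} lasts $\tau$ blocks. Apply $v_k=0$ for $k<\tau-1$, and request packets at $k_1,\dots,k_d$. Let $\hat x$ minimize $\max_i\|\Psi^{k_i}\hat x-\tilde s_{k_i}\|$, and apply $v_{\tau-1}=-\Psi^\tau\hat x$.

A \emph{probe} with sequence $\omega$ lasts $q\tau+1$ blocks. Put $w_0=w_{q\tau+1}=0$ and $w_i=\sigma\nb\,\omega_i$ for $1\le i\le q\tau$. Apply $v_k=w_{k+1}-\Psi w_k$, and request one packet at the end.

A \emph{stage} performs, for $j=1,\dots,d^2$, a reset followed by a probe with $\omega^j$, whose packet we call $\tilde s^j$. It returns $\Psi'=\Psi+\hat\Delta$, where $\hat\Delta$ minimizes $\max_j\|\sigma\nb\,\mathcal L_{\omega^j}\hat\Delta-\tilde s^j\|$. A stage uses at most $d^2(d+1)$ packets.

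\begin{lemma}\label{lem:stage}
Let $\sigma$ be large and $\sigma\nb$ small. Suppose that $(\Psi,\tau)$ is regular and that a consistent plant, in its current state $s$, satisfies
\begin{equation}\label{eq:inv}
\|\Phi-\Psi\|_{\Psi,\tau,1}\le\kappa^2/\sigma,\qquad\|s\|_{\Psi,\tau,\infty}\le\kappa^4\nb .
\end{equation}
Then \eqref{eq:inv} holds again after a reset. After a stage, it holds for $(\Psi',q\tau)$. During both operations, $\|s_k\|\le3\sigma\nb$ and $\|v_k\|\le c\sigma\nb$. No constant depends on $\Psi$ or $\tau$.
\end{lemma}
\begin{proof}
Put $\Delta=\Phi-\Psi$. By \eqref{eq:inv}, $\|\Psi\|\le c$, and regularity gives
\[
\gamma:=\|\Delta\|_{\Psi,4q\tau,1}\le\kappa^3/\sigma\le\kappa^{-5}.
\]
During a reset or a probe, let $\hat s$ solve $\hat s_{k+1}=\Psi\hat s_k+v_k$ with $\hat s_0=s_0$. Then
\begin{equation}\label{eq:vc}
s_k-\hat s_k=\textstyle\sum_{i<k}\Psi^{k-1-i}\Delta s_i,
\end{equation}
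and therefore
\begin{equation}\label{eq:dev}
\|\Psi^j(s_k-\hat s_k)\|\le\gamma\max_{i<k}\|s_i\|\qquad(j+k\le4q\tau).
\end{equation}
Since $\gamma\le\frac12$, this also gives $\max_{i\le k}\|s_i\|\le2\max_{i\le k}\|\hat s_i\|$.

\emph{Part a: Reset.} For $k<\tau$ we have $\hat s_k=\Psi^ks_0$. Hence $\|s_k\|\le2\kappa^4\nb$ and $\|s_k-\Psi^ks_0\|\le2\gamma\kappa^4\nb\le\nb$. Thus $s_0$ has residual at most $c\nb$ in the fit defining $\hat x$, and so does $\hat x$. By \eqref{eq:span1}, $\|s_0-\hat x\|_{\Psi,\tau,\infty}\le c\nb$. Since $\hat s_\tau=\Psi^\tau(s_0-\hat x)$, regularity and \eqref{eq:dev} yield
\begin{equation}\label{eq:reset}
\|s_\tau\|_{\Psi,3q\tau,\infty}\le c\kappa\nb .
\end{equation}
This implies \eqref{eq:inv}. Also $\|v_{\tau-1}\|\le\kappa(\kappa^4+c)\nb\le\sigma\nb$.

\emph{Part b: Probe.} The initial state satisfies the bound \eqref{eq:reset}, and $\hat s_k=w_k+\Psi^ks_0$. Hence $\|s_k\|\le2(\sigma+c\kappa)\nb\le3\sigma\nb$, while $\|v_k\|\le c\sigma\nb$. For $j<q\tau$ and $k\le q\tau+1$, \eqref{eq:dev} gives
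\begin{equation}\label{eq:track}
\|\Psi^j(s_k-w_k)\|\le c\kappa\nb+3\gamma\sigma\nb\le4\kappa^3\nb .
\end{equation}
In particular, the final state satisfies
\begin{equation}\label{eq:end}
\|s_{q\tau+1}\|_{\Psi,q\tau,\infty}\le4\kappa^3\nb,
\end{equation}
so \eqref{eq:inv} holds for the next reset. Writing $s_i=w_i+(s_i-w_i)$ in \eqref{eq:vc} and using \eqref{eq:track}, we obtain
\[
\|s_{q\tau+1}-\sigma\nb\,\mathcal L_\omega\Delta\|\le c\kappa\nb+4\gamma\kappa^3\nb\le c\kappa\nb .
\]

\emph{Part c: Model update.} By the last display, $\Delta$ has residual at most $c\kappa\nb$ in the fit defining $\hat\Delta$, and so does $\hat\Delta$. Then \eqref{eq:span2} gives
\[
\|\Phi-\Psi'\|_{\Psi,q\tau,1}=\|\Delta-\hat\Delta\|_{\Psi,q\tau,1}\le c\kappa/\sigma .
\]
It follows that $\|\Psi'-\Psi\|_{\Psi,q\tau,1}\le\gamma+c\kappa/\sigma\le\frac12$. By Lemma~\ref{lem:cmp} and \eqref{eq:end}, at the end of the stage
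\begin{align*}
\|\Phi-\Psi'\|_{\Psi',q\tau,1}&\le2c\kappa/\sigma\le\kappa^2/\sigma,\\
\|s\|_{\Psi',q\tau,\infty}&\le8\kappa^3\nb\le\kappa^4\nb.\qedhere
\end{align*}
\end{proof}

The next lemma shows that the refinement never stops when $\rho=1$.

\begin{lemma}\label{lem:reg}
Consider the true plant with $\rho=1$, $\sigma$ large, and $\sigma\nb$ small. Every pair $(\Psi,\tau)$ with $\|\Phi-\Psi\|_{\Psi,\tau,1}\le\kappa^2/\sigma$ is regular.
\end{lemma}
\begin{proof}
We first show, for all $\tau\ge1$ and $p\in\{1,\infty\}$, that
\begin{equation}\label{eq:dbl}
\|X\|_{\Phi,4q\tau,p}\le c\,q^m\|X\|_{\Phi,\tau,p}.
\end{equation}
Since $M$ and $M^{-1}$ are bounded, equivalence of norms reduces this to a vector $X$ in one Jordan block of $F^d$. For a block inside the unit disk, both norms are comparable to $\|X\|$. For a block on the unit circle, each coordinate of the $k$th iterate has modulus $|f(k)|$, where $f$ is a polynomial of degree below $m$.

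If $\tau<m$, there are at most $4qm$ iterates, each of norm at most $cq^{m-1}\|X\|$, and \eqref{eq:dbl} follows. Otherwise put $g=\lfloor\tau/m\rfloor\ge\tau/(2m)$. Interpolate $f$ at $j,j+g,\dots,j+(m-1)g$. On $[0,4q\tau]$, the Lagrange basis polynomials are bounded by $(4q\tau/g)^{m-1}$. Averaging over $0\le j<g$ gives
\[
\max_{k<4q\tau}|f(k)|\le\frac{c\,q^{m-1}}{\tau}\sum_{k<\tau}|f(k)|,
\]
which implies \eqref{eq:dbl} for both values of $p$.

Lemma~\ref{lem:cmp} and \eqref{eq:dbl} give $\|X\|_{\Phi,4q\tau,p}\le2cq^m\|X\|_{\Psi,\tau,p}$. Since $m\le d-1$, we have $2cq^m\le\kappa/2$. Taking $X=\Psi-\Phi$ shows $\|\Psi-\Phi\|_{\Phi,4q\tau,1}\le\frac12$. A second use of Lemma~\ref{lem:cmp}, with the two matrices exchanged, yields
\[
\|X\|_{\Psi,4q\tau,p}\le2\|X\|_{\Phi,4q\tau,p}\le\kappa\|X\|_{\Psi,\tau,p}.\qedhere
\]
\end{proof}

\subsection{Self-triggering mechanism}
For $b\ge1$, let $h(b)=\min\{\tau\ge1:\sum_{i=0}^\tau\|\hat F^i\|>b\}$, possibly infinite. In \emph{periodic mode with level $b$}, a packet is requested every $h(b)$ steps. The estimate is set to $\tilde z_t$ at each packet and propagated by $(\hat F,\hat G)$ in between. The input is the first optimal input of \eqref{eq:mpc} at $\hat z_t$.

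\begin{algorithm}[t]
\caption{Self-triggered control from noisy data.}\label{alg:noisy}
\begin{algorithmic}[1]
\STATE If $h(\sigma)=\infty$ or $(\hat F^d,1)$ is not regular, run periodic mode with level $\sigma$ forever.
\STATE Otherwise, run periodic mode with level $\kappa$ until the first time $t_*$ with $\|\hat z_{t_*}\|\le\kappa^2\nb$. Set $(\Psi,\tau)=(\hat F^d,1)$.
\STATE Perform a stage with $(\Psi,\tau)$ and obtain $\Psi'$.
\STATE If $(\Psi',q\tau)$ is regular, replace $(\Psi,\tau)$ by it and go to 3. Otherwise, repeat resets with $(\Psi,\tau)$ forever.
\end{algorithmic}
\end{algorithm}

All computations between packets are deterministic, so the time of the next packet is known at the current one. Algorithm~\ref{alg:noisy} is therefore self-triggered. It uses neither $\rho$ nor $m$.

\begin{theorem}\label{th:noisy}
Let Assumptions~\ref{as:plant} and~\ref{as:data} hold with noisy data, and fix $r_0>0$. There are constants $\sigma_0,\varepsilon_0,c>0$ and $\lambda\in(0,1)$ such that the following holds whenever $\sigma\ge\sigma_0$, $\sigma\nb\le\varepsilon_0$, $\|\xi_0\|\le r_0$, and \eqref{eq:mpc} is feasible at $\tilde z_0$.
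\begin{enumerate}
\item On every consistent plant, Algorithm~\ref{alg:noisy} is well defined, keeps $u_t\in\mathbb U$, and achieves \eqref{eq:pes}.
\item On the true plant, \eqref{eq:cnt} holds if $\rho\ne1$. If $\rho=1$, then
\begin{equation}\label{eq:cnt2}
\cN(T)\le c\,\frac{\ln(T/\nb)}{\ln\sigma}\qquad(T\ge1).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part a: Periodic mode.} Let $b\in\{\kappa,\sigma\}$ and $e_t=z_t-\hat z_t$. Let $Z-1\ge r_0$ be a constant that bounds $\|\hat z_t\|$ in Lemma~\ref{lem:mpc} when $\|\hat z_0\|\le r_0+1$ and $\bar w=\bar w_0$. Suppose inductively that \eqref{eq:mpc} is feasible and $\|z_i\|\le Z$ for $i\le t$. Then $\|z_{t+1}\|\le c$. By \eqref{eq:close} and \eqref{eq:meas}, the packet errors up to time $t+1$ and the mismatches
\[
\delta_i=(F-\hat F)z_i+(G-\hat G)u_i\qquad(i\le t)
\]
have norm at most $c\nb$. Between packets, $e_{i+1}=\hat Fe_i+\delta_i$. The definition of $h(b)$ thus gives $\|e_i\|\le cb\nb$ for $i\le t+1$. Consequently, for $i\le t$,
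\[
\|\hat z_{i+1}-\hat F\hat z_i-\hat Gu_i\|=\|\hat Fe_i+\delta_i-e_{i+1}\|\le cb\nb .
\]
For small $\varepsilon_0$, Lemma~\ref{lem:mpc} gives feasibility at $t+1$ and $\|z_{t+1}\|\le Z$, which closes the induction. It also gives
\begin{equation}\label{eq:per}
\|\hat z_t\|+\|z_t\|\le c\lambda^t\|\xi_0\|+cb\nb .
\end{equation}

\emph{Part b: After the switch.} If step 2 is executed, \eqref{eq:per} shows that $t_*\le c\ln(1/\nb)$. At that time $\|s\|\le c\kappa^2\nb\le\kappa^4\nb$. By \eqref{eq:lift} and $\sigma\nb\le1$, we also have $\|\Phi-\hat F^d\|\le\kappa^2/\sigma$. So \eqref{eq:inv} holds for the regular pair $(\hat F^d,1)$. The algorithm uses only regular pairs, and Lemma~\ref{lem:stage} applies inductively to all later operations. Within each block, $\|z_t\|$ and $\|u_t\|$ are at most $c(\|s_k\|+\|v_k\|)\le c\sigma\nb$. For small $\varepsilon_0$ the inputs lie in $\mathbb U$. This proves 1).

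\emph{Part c: Counting.} If $\rho<1$, then $\sum_i\|F^i\|\le c$. Lemma~\ref{lem:cmp} with $X=I$ gives $\sum_i\|\hat F^i\|\le2c\le\sigma$. Hence $h(\sigma)=\infty$ and $\cN(T)=1$.

If $\rho>1$, the spectral radius of $\hat F$ is at least $(1+\rho)/2$ for small $\nb$. Then $\|\hat F^{dq}\|>q^d$ for large $q$, so $(\hat F^d,1)$ is not regular and step 1 applies. By \eqref{eq:growth}, there is a constant $c$ such that $\sum_{i\le\tau}\|F^i\|\le\sigma/2$ for $1\le\tau<\tau_{\sigma/c}$. For these $\tau$ and small $\sigma\nb$, we have $\|\hat F-F\|_{F,\tau+1,1}\le\frac12$. Lemma~\ref{lem:cmp} gives $\sum_{i\le\tau}\|\hat F^i\|\le\sigma$. Thus $h(\sigma)\ge\tau_{\sigma/c}$, which proves \eqref{eq:cnt}.

If $\rho=1$, every regularity test succeeds by Lemma~\ref{lem:reg}. Either $h(\sigma)=\infty$ and $\cN(T)=1$, or step 2 is followed by infinitely many stages. Since $\|\hat F\|\le c$, we have $h(\kappa)\ge(\ln\sigma)/c$, so step 2 uses at most $1+c\ln(1/\nb)/\ln\sigma$ packets. The stage with $\tau=q^j$ lasts at least $q^j$ steps. Hence at most $2+\ln T/\ln q$ stages begin by time $T$, each using at most $d^2(d+1)$ packets. As $\ln q\ge(\ln\sigma)/c$ and $\ln(1/\nb)\ge\ln\sigma$, we obtain \eqref{eq:cnt2}.
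\end{proof}

\section{Lower Bounds on the Number of Transmissions}
We now allow an arbitrary self-triggered controller, with unlimited memory and unconstrained inputs.

\begin{definition}[Accuracy]\label{def:acc}
A controller has accuracy $\sigma$ on a family of plants if there is a sequence $\beta_t\to0$ such that $\|\xi_t\|\le\beta_t+\sigma\nb$ for all $t\ge0$, all plants in the family, all initial windows with $\|\xi_0\|\le\nb$, and all admissible online noise.
\end{definition}

For small $\nb$, such windows give $\|\tilde z_0\|_P\le r$. The controllers of Theorems~\ref{th:exact} and~\ref{th:noisy} therefore have accuracy $c\sigma$, on the true plant and on all consistent plants, respectively. The \emph{nominal run} is the run of the true plant from $\xi_0=0$ with zero online noise.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:plant} and~\ref{as:data} hold and $\sigma\ge2$. Let $\cN$ count the packets of a self-triggered controller on the nominal run.
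\begin{enumerate}
\item Suppose $\rho>1$, or $\rho=1$ and $m\ge2$. If the controller has accuracy $\sigma$ on the true plant, which it may know exactly, then
\[
\liminf_{T\to\infty}\cN(T)/\Gamma_{c\sigma}(T)\ge1 .
\]
\item Suppose $\rho=1$, $\nb_p=\nb$, and the realized offline noise is at most $\nb/2$. If the controller has accuracy $\sigma$ on all consistent plants, then
\[
\liminf_{T\to\infty}\frac{\cN(T)}{\ln T}\ge\frac1{\ln(c\sigma\ln\sigma)} .
\]
If, in addition, its inputs vanish on the nominal run, then $\liminf_{T\to\infty}\cN(T)/T>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t_\ell$ be the nominal triggering times. Choose $T_0$ such that $\beta_t\le\sigma\nb$ for $t\ge T_0$.

\emph{Part a: Hidden motions.} Changing $x_{-\eta}$ by $e$, with the inputs fixed, changes $\xi_t$ by $\col(0,\Theta A^te)$. Suppose $\|\Theta A^{t_j}e\|\le\nb$ for $j\le\ell$. Then the new initial window has norm at most $\nb$, and admissible noise cancels the change in all packets up to $t_\ell$. The controller therefore chooses the same $t_{\ell+1}$ and the same inputs before it. Subtracting the two runs gives $\|\Theta A^te\|\le4\sigma\nb$ for $T_0\le t\le t_{\ell+1}$. By scaling and injectivity of $\Theta$,
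\begin{equation}\label{eq:key}
\|A^te\|\le c\sigma\max_{j\le\ell}\|A^{t_j}e\|\qquad(T_0\le t\le t_{\ell+1})
\end{equation}
for all real $e$. Taking real and imaginary parts extends this to complex $e$.

\emph{Part b: The case $\rho>1$.} Let $A_u$ be the restriction of $A$ to the invariant subspace of eigenvalues outside the closed unit disk. Its inverse has bounded powers, and $\|A^\tau\|\le c\|A_u^\tau\|$. On this subspace, the maximum in \eqref{eq:key} is at most $c\|A^{t_\ell}e\|$. Hence $\|A^\tau\|\le c\sigma$ for all $\tau\ge0$ with $T_0\le t_\ell+\tau\le t_{\ell+1}$. All $t_\ell$ are therefore finite, and $t_{\ell+1}-t_\ell<\tau_{c\sigma}$ once $t_\ell\ge T_0$.

\emph{Part c: The case $\rho=1$, $m\ge2$.} On a complex invariant subspace, $A$ is similar to $\mu Y$ with $|\mu|=1$ and $Y=\exp(\Lambda_m)$. For a polynomial $f$ of degree below $m$, the matrix $Y^t$ maps $(f^{(i)}(0))_{i<m}$ to $(f^{(i)}(t))_{i<m}$. So \eqref{eq:key} implies
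\begin{equation}\label{eq:poly}
|f(t)|\le c\sigma\max_{j\le\ell,\ i<m}|f^{(i)}(t_j)|\quad(T_0\le t\le t_{\ell+1}).
\end{equation}
The choice $f(t)=t$ shows that all $t_\ell$ are finite and that $t_{\ell+1}\le c\sigma t_\ell$ for large $\ell$.

Next take $f(t)=\prod_{i=0}^{m-2}(1-t/t_{\ell-i})$. It vanishes at the last $m-1$ triggering times and lies in $[0,1]$ at the earlier ones. As a polynomial in $t/t_\ell$, its coefficients are bounded uniformly in $\ell$. Its derivatives of order at least one thus tend to zero uniformly on $[0,t_\ell]$ as $\ell\to\infty$. For large $\ell$, \eqref{eq:poly} gives
\begin{equation}\label{eq:prod}
\textstyle\prod_{i=0}^{m-2}(t_{\ell+1}/t_{\ell-i}-1)\le c\sigma .
\end{equation}

Put $\pi_\ell=\prod_{i=0}^{m-2}t_{\ell+1}/t_{\ell-i}$. We claim that $\pi_\ell\le c\sigma$ for large $\ell$. If $t_{\ell+1}\ge2t_\ell$, this follows from \eqref{eq:prod}. Otherwise $\pi_\ell\le2^{m-1}\pi_{\ell-1}$. If some $j\in\{\ell-m+2,\dots,\ell\}$ has $t_{j+1}\ge2t_j$, we reach the largest such $j$ in at most $m-2$ of these steps. If there is none, then $\pi_\ell\le2^{m(m-1)/2}$. The claim follows.

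Summing $\ln\pi_j$ up to $j=\ell+m-3$ and telescoping leaves $\binom m2$ terms $\ln t_k$ with $k\ge\ell$. Therefore
\[
\textstyle\binom m2\ln t_\ell\le\ell\ln(c\sigma)+O(1)\qquad(\ell\to\infty).
\]
Since $t_{\cN(T)}>T$, this completes the proof of 1).

\emph{Part d: Noisy data.} Replace $A$ by $A_\theta=(1+\theta)A$, with $0<\theta\le1$. This preserves controllability and the observability index, and the new observability matrix satisfies $\|\Theta_\theta x\|\ge\|\Theta x\|$. The offline noise is at most $\nb/2$, so the new plant is consistent for all sufficiently small $\theta$.

If the nominal inputs vanish, the nominal runs of $A$ and $A_\theta$ coincide. Part b, applied to $A_\theta$, gives the last claim of 2). For $m\ge2$, the first claim follows from 1).

It remains to treat $m=1$, where $A$ has bounded powers. The nominal state satisfies $\|x_t\|\le c(\beta_t+\sigma\nb)$. Choose an integer $T_1\ge\max\{T_0,1\}$ such that $\sum_{i=0}^{k-1}\|x_i\|\le c\sigma\nb k$ for $k\ge T_1$, and such that $A_\theta$ is consistent for $\theta\le1/T_1$. Given a finite $t_\ell$, put
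\[
k=\max\{t_\ell,T_1\},\qquad\theta=1/(b\sigma k),
\]
with a constant $b\ge1$ chosen below. Drive $A_\theta$ from rest with the nominal inputs. For $0\le t\le k$, its state $x'_t$ satisfies
\[
\|x'_t-x_t\|=\Big\|\sum_{i=0}^{t-1}A_\theta^{t-1-i}\theta Ax_i\Big\|\le c\theta\sigma\nb k=\frac{c\nb}b,
\]
because $(1+\theta)^k\le3$. Form a second trajectory by adding the free motion of $A_\theta$ from $x_{-\eta}=e$, where $\|e\|=\nb/b$ and $e$ lies in the real invariant subspace of the unit-circle eigenvalues of $A$. This motion is also at most $c\nb/b$ up to time $k$.

For large $b$, both trajectories start from windows of norm at most $\nb$, and both reproduce the nominal packets up to $t_\ell$ under admissible noise. They are therefore closed-loop runs of $A_\theta$ until $t_{\ell+1}$. Subtracting them and using $\|A^te\|\ge\|e\|/c$ gives $(1+\theta)^t\le c\sigma$ for $T_0\le t\le t_{\ell+1}$. Hence
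\[
t_{\ell+1}\le c\,\sigma\ln\sigma\cdot\max\{t_\ell,T_1\}.
\]
Iterating this inequality proves the first claim of 2).
\end{proof}

Thus the bound \eqref{eq:cnt} is asymptotically optimal up to a constant factor in the residual. In particular, its leading coefficient as $\sigma\to\infty$ is exact. Under the hypotheses of Theorem~\ref{th:lower}, the bound \eqref{eq:cnt2} is optimal as $T\to\infty$ up to a factor independent of $\sigma$ and $\nb$.

\begin{remark}[Novelty]
Propagating a model between packets goes back at least to \cite{montestruque}, and the case $\rho>1$ is an elementary analogue of the data-rate theorems \cite{nair}. Counting updates by the growth of a determinant is borrowed from linear bandits \cite{abbasi}. The exponent $\binom m2$ also appears in the slow entropy of unipotent flows \cite{kanigowski}, where it is summed over blocks. Here only the largest block matters. Improving a model to save communication is the idea of event-triggered learning \cite{solowjow}, in which the sensor keeps monitoring the plant. To our knowledge, the new elements are the sharp logarithmic law for $\rho=1$, the probing scheme that retains a logarithmic count under noisy data, and the proof that probing is necessary.
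\end{remark}

\section{Examples}
The following statements are consequences of the theorems, for large $\sigma$ and small $\sigma\nb$. No simulations are reported.

\subsubsection*{Example 1}
The four-tank model in \cite{liu} has $\rho=0.937$. Since it is stable and undisturbed, the initial packet suffices for all time, with exact or noisy data.

\subsubsection*{Example 2}
The second-order plant in \cite{liu} has continuous-time poles $0$ and $-0.1$, so its sampled version has $\rho=1$ and $m=1$. One packet suffices with exact data. With noisy data, the order $\ln T/\ln\sigma$ is sufficient, and it is necessary under the hypotheses of Theorem~\ref{th:lower}. Under those hypotheses, an MPC that applies zero input at rest needs linearly many packets.

\subsubsection*{Example 3}
A sampled double integrator has $\rho=1$ and $m=2$. With exact data, Algorithm~\ref{alg:exact} sends at most $1+\ln T/\ln(\sigma/c)$ packets, against at least $T/(L-1)$ for \cite{liu}. For a triple integrator the coefficient of $\ln T/\ln\sigma$ is $3$. Neither coefficient can be lowered.

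\section{Conclusions}
For minimal linear plants with small measurement noise and no process disturbance, practical exponential stability can be achieved from data with a number of packets that matches a lower bound for all deterministic self-triggered controllers. The match includes the leading constant, except for noisy data with $\rho=1$. In that case it holds in order, provided the offline noise is at most half its bound.

Several limitations remain. The thresholds $\sigma_0$ and $\varepsilon_0$ depend on the plant and were not evaluated. The regularity test and the choice of probes are finite-dimensional problems for which we claim no efficient algorithm. The sublinear counts rely on the absence of process disturbances. The sharp constant for noisy data with $\rho=1$ is open.

\end{document}
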